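# Single-Source SimRanks on Directed Graphs in $\tilde\Theta(\min\{n,\epsilon^{-2/5}\})$ CONGEST Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

SimRank scores two nodes of a graph by the probability that random walks from them meet. Distributed SimRank algorithms have to cope with hubs, through which many of these walks pass. Luo and Zhu avoid this congestion in the Massively Parallel Computation model, where any two machines can communicate. We ask how much congestion is unavoidable when messages must follow the edges of the input graph.

We answer this question in the CONGEST model, for directed graphs with $n$ nodes, a constant decay factor $c$ and absolute error $\epsilon<c/2$. Up to factors polylogarithmic in $n/\epsilon$, the worst-case randomized round complexity is $\min\{n,\epsilon^{-2/5}\}$ for single-source SimRank and $\min\{n,\epsilon^{-1/3}\}$ for a single pair. The deterministic complexity of both tasks is $\min\{n,\epsilon^{-1/2}\}$. We also determine the complexity for any number of sources. The lower bounds are unconditional and hold on acyclic graphs of constant undirected diameter.

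## 1 Introduction

Recommendation, link prediction and spam detection all need a way to compare nodes using only the links of a graph. A standard choice is SimRank, due to Jeh and Widom [1]. Let $\mathcal I(u)$ be the set of in-neighbors of $u$, and fix a decay factor $c\in(0,1)$. Then $s(u,u)=1$, and for $u\ne v$,

$$
s(u,v)=\frac{c}{|\mathcal I(u)|\,|\mathcal I(v)|}\sum_{u'\in\mathcal I(u)}\ \sum_{v'\in\mathcal I(v)}s(u',v'). \tag{1}
$$

The value is $0$ if either set is empty.

### 1.1 SimRank Computation along Graph Edges

A *single-source* query gives a node $u$ and asks for $s(u,v)$, within absolute error $\epsilon$, for every node $v$. CloudWalker [3], UniWalk [4] and DISK [5] are distributed systems for SimRank queries, all based on random walks. Luo and Zhu [2] study the problem theoretically in the Massively Parallel Computation (MPC) model. For constant $\epsilon$, they obtain $O(\log^2\log n)$ rounds with strongly sublinear space per machine.

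The warm-up algorithm of [2] forwards each walk one edge at a time, and its authors identify hubs as the reason it overloads machines. Their main algorithm escapes by generating and sorting walks with all-to-all communication. This leaves open whether the congestion comes from that particular estimator or from SimRank itself.

The CONGEST model [6] makes the question precise. Each node is a processor, and each edge carries $O(\log n)$ bits per round. PageRank and random walk sampling have been studied in this model [7, 8]. For personalized PageRank, hubs cause no difficulty: $O(\log(1/\epsilon))$ steps of power iteration suffice, and each step sends one number per edge. SimRank concerns pairs of walks, so it does not aggregate in this way.

**Open Problem.** We know of no earlier CONGEST bounds for SimRank. Table 1 shows what we can obtain by adapting earlier methods, and the best dependence on the error is $\tilde O(1/\epsilon)$. We therefore ask:

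*How many rounds are necessary and sufficient to compute single-source SimRank with absolute error $\epsilon$, if short messages can be sent only along the edges of the graph?*

**Table 1.** CONGEST rounds on directed graphs, for $n\ge\epsilon^{-1/2}$. The first two rows are our adaptations, analyzed in Appendix A. The last two rows are matching upper and lower bounds.

| Method | Type | Single pair | Single source |
|---|---|---|---|
| Coalescing walks [9] | randomized | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| Attention nodes of SimPush [10] | deterministic | $\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-1})$ |
| **This paper** | deterministic | $\tilde\Theta(\epsilon^{-1/2})$ | $\tilde\Theta(\epsilon^{-1/2})$ |
| **This paper** | randomized | $\tilde\Theta(\epsilon^{-1/3})$ | $\tilde\Theta(\epsilon^{-2/5})$ |

### 1.2 Main Results

Throughout, $c$ is a constant, and a tilde hides factors polylogarithmic in $n/\epsilon$.

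**Theorem 1.** *Let $n\ge5$ and $0<\epsilon<c/2$. On directed graphs with $n$ nodes, the worst-case CONGEST round complexity of SimRank with absolute error $\epsilon$ is*

- *$\tilde\Theta(\min\{n,\epsilon^{-2/5}\})$ for randomized single-source computation;*
- *$\tilde\Theta(\min\{n,\epsilon^{-1/3}\})$ for randomized single-pair computation;*
- *$\tilde\Theta(\min\{n,\epsilon^{-1/2}\})$ for deterministic computation of either kind.*

*The randomized algorithms succeed with probability at least $1-1/n$. The randomized lower bounds hold for success probability $2/3$, even with shared randomness. All lower bounds hold on directed acyclic graphs of undirected diameter at most $10$.*

For example, consider $\epsilon=\Theta(1/n)$, the accuracy threshold stated in [2]. A single-source query then takes $\tilde\Theta(n^{2/5})$ rounds with randomness and $\tilde\Theta(\sqrt n)$ rounds without it. So SimRank is polynomially harder than personalized PageRank in this model. These lower bounds do not apply to MPC.

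Several queries can share most of their communication.

**Theorem 2.** *In the setting of Theorem 1, answering single-source queries for $q$ sources, $1\le q\le n$, has round complexity*

$$
\tilde\Theta\big(\min\{n,\ q+(q/\epsilon)^{2/5}\}\big)\ \text{ with randomness, and }\ \tilde\Theta\big(\min\{n,\ q+(q/\epsilon)^{1/2}\}\big)\ \text{ without it.}
$$

**Relation to Earlier Techniques.** Our algorithms use the following known ideas.

- The diagonal correction comes from linearized SimRank [11]. Its probabilistic meaning, and pruned lists of hitting probabilities, come from SLING [12].
- Splitting walks at hubs goes back to Jeh and Widom [15]. PRSim [13] and SimPush [10] also give special treatment to frequently visited nodes.
- ExactSim [14] allocates samples in proportion to the visiting probabilities of the source.
- Correcting a backward push [16] with forward walks is the bidirectional estimator of Lofgren, Banerjee and Goel [17].

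Our contribution is a combination in which every pair of walks that touches a hub is accounted for exactly. Sampled walks then avoid all hubs, so about $k^2$ of them fit in $\tilde O(k)$ rounds.

The lower bounds use the standard two-party simulation across a cut, as in [18], and the Gap-Hamming theorem of Chakrabarti and Regev [19]. The new part is a graph whose SimRank values reveal $K$ inner products of length $K$ across only $4K$ edges.

## 2 Preliminaries

Table 2 collects the notation.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathcal S,\ q$ | set of sources and its size |
| $L$ | number of layers, $O(\log(1/\epsilon))$ |
| $Q,\ \Gamma$ | transition and visiting probabilities of the layered walk |
| $p(x)$ | probability that a walk from a random source visits $x$ |
| $k$ | congestion parameter |
| $z,\ e$ | correction vector and its defect |
| $B,\ R$ | retained and discarded list entries |
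| $\eta,\ \lambda$ | $8L^2/k$ and $\lceil\log_2(8n^3L^2)\rceil$ |

### 2.1 The CONGEST Model

**Communication.** The input is a directed graph $G=(V,E)$. Adjacent nodes share a two-way link. In each synchronous round, a node may send $O(\log n)$ bits over each of its links. Local computation is free.

Initially a node knows $n,c,\epsilon,q$, its identifier in $\{1,\dots,n\}$, its in-neighbors and out-neighbors, and whether it is a source.

**Outputs.** In the $q$-source task, each node $v$ outputs an estimate of $s(u,v)$ for every $u\in\mathcal S$. An omitted estimate is read as $0$. The single-source task is the case $q=1$. In the single-pair task, two distinct marked nodes $u,v$ output an estimate of $s(u,v)$. An execution succeeds if all required estimates have error at most $\epsilon$.

### 2.2 Approximating SimRank

A *$\sqrt c$-walk* moves to a uniformly random in-neighbor with probability $\sqrt c$ and otherwise stops. It also stops at a node with no in-neighbors.

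**Lemma 1** (Tian and Xiao [12, Lemma 3])**.** *The value $s(u,v)$ is the probability that independent $\sqrt c$-walks from $u$ and $v$ occupy the same node after the same number of steps.*

**Layered Walks.** Put $L=\lceil\log_{1/c}(4/\epsilon)\rceil$ and $\nu=\lceil\log_2(8nL/\epsilon)\rceil$. A *state* is a pair $(v,i)$ with $0\le i<L$. It lies in *layer* $i$ and is simulated by node $v$. We identify $v$ with $(v,0)$.

For $v'\in\mathcal I(v)$ and $i<L-1$, let $Q((v,i),(v',i+1))$ be $\sqrt c/|\mathcal I(v)|$ rounded down to a multiple of $2^{-\nu}$. We call $(v',i+1)$ a *successor* of $(v,i)$. All other entries of $Q$ are zero. A *walk* on states moves according to $Q$ and stops with the remaining probability.

Let $\Gamma=\sum_{j<L}Q^j$. Then $\Gamma(x,a)$ is the probability that a walk from $x$ visits $a$, and each row of $\Gamma$ sums to at most $L$. For $x,y$ in the same layer, let $M(x,y)$ be the probability that independent walks from $x$ and $y$ have a common state.

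**Lemma 2.** *For all nodes $u,v$, we have $|M(u,v)-s(u,v)|\le\epsilon/2$.*

**Correction Vectors.** For any real vector $z$ on the states, define

$$
M_z(x,y)=\sum_a\Gamma(x,a)\Gamma(y,a)z(a),\qquad e(w)=M_z(w,w)-1.
$$

We call $e$ the *defect* of $z$. The value $e(w)$ depends only on $z(w)$ and on the entries of $z$ in later layers.

Let $f_{xy}(w)$ be the probability that $w$ is the first common state of independent walks from $x$ and $y$. Thus $\sum_wf_{xy}(w)=M(x,y)$ and $f_{xy}(w)\le\Gamma(x,w)\Gamma(y,w)$.

**Lemma 3.** *For $x,y$ in the same layer,*

$$
M_z(x,y)-M(x,y)=\sum_w f_{xy}(w)\,e(w). \tag{2}
$$

*Moreover, if $|e|\le1$ on layer $i$ and all later layers, then $|z|\le4$ on layer $i$.*

It therefore suffices to make the defect small where walks are likely to meet first. Proofs omitted from the main text are in Appendix B.

## 3 Warm-Up: A Deterministic $\tilde O(\epsilon^{-1/2})$-Round Algorithm

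Fix an integer $k\ge16L^2$, and let

$$
p(x)=\frac1q\sum_{u\in\mathcal S}\Gamma(u,x).
$$

For a source $u$ we have $f_{uv}(w)\le q\,p(w)\,\Gamma(v,w)$. Hence (2) gives, for every node $v$,

$$
|M_z(u,v)-M(u,v)|\le qL\cdot\max_w\ p(w)|e(w)|. \tag{3}
$$

**Hubs.** A state $x$ is a *hub* if $p(x)>1/k$, and is *light* otherwise. The set $H$ of hubs has at most $Lk$ elements, because $\sum_xp(x)\le L$.

Let $\Gamma_0(w,a)$ be the probability that a walk from $w$ reaches $a$ using only light states, both endpoints included. Let $U(w,h)$ be the probability that $h$ is the first hub on a walk from $w$, counting $w$ itself. Splitting a walk at its first hub gives

$$
\Gamma(w,a)-\Gamma_0(w,a)=\sum_{h\in H}U(w,h)\,\Gamma(h,a). \tag{4}
$$

**Pruned Lists.** We define matrices $B$ and $R$ from the last layer to the first. Their rows at hubs are zero. For a light state $x$ and any state $a$, form the number

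$$
\mathbf 1[x=a]+\sum_yQ(x,y)B(y,a). \tag{5}
$$

If it exceeds $1/k$, store it as $B(x,a)$ and put $R(x,a)=0$. Otherwise store it as $R(x,a)$ and put $B(x,a)=0$.

**Lemma 4.** *We have $\Gamma_0-B=\Gamma_0R$, and every entry of this matrix lies in $[0,L/k]$. Each row of $B$ sums to at most $L$ and has at most $Lk$ nonzero entries.*

**Computing the Correction.** We start with $z=0$ and fill in its layers in *phases* $i=L-1,\dots,0$. During phase $i$, the symbol $z$ denotes the vector at the start of the phase, which is still zero on layers $0,\dots,i$.

A state $w$ in layer $i$ gets defect zero if it is assigned the value $1-T(w)$, where $T(w)=\sum_a\Gamma(w,a)^2z(a)$. Applying the difference of squares twice, with (4) and Lemma 4, gives $T=T_1+T_2+T_3$, where

$$
\begin{aligned}
T_1(w)&=\sum_{h\in H}U(w,h)\sum_a(\Gamma+\Gamma_0)(w,a)\,\Gamma(h,a)\,z(a),\\
T_2(w)&=\sum_aB(w,a)^2\,z(a),\\
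T_3(w)&=\sum_{a,x}(\Gamma_0+B)(w,a)\,\Gamma_0(w,x)\,R(x,a)\,z(a).
\end{aligned} \tag{6}
$$

The term $T_1$ takes two matrix–vector products per hub, and $T_2$ takes one short list per state. Section 5 computes both exactly in $\tilde O(k)$ rounds. The *remainder* $T_3$ vanishes at hubs, and Lemma 4 gives $|T_3(w)|\le(2L^2/k)\|z\|_\infty$. We replace it by an estimate $\hat T(w)$.

**Lemma 5.** *Suppose every phase assigns $z(w)=1-T_1(w)-T_2(w)-\hat T(w)$, where $\hat T$ vanishes at hubs and $|\hat T(w)|\le(2L^2/k)\|z\|_\infty$. Then $\|z\|_\infty\le4$ throughout. The final defect is*

$$
e(w)=T_3(w)-\hat T(w),
$$

*and both terms have absolute value at most $\eta=8L^2/k$. In particular, $e$ vanishes at hubs.*

The deterministic algorithm takes $\hat T=0$. Then $p(w)|e(w)|\le\eta/k$ for every $w$, so (3) bounds the error by $8qL^3/k^2$. For one source, $k=\tilde O(\epsilon^{-1/2})$ is enough.

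## 4 A Randomized $\tilde O(\epsilon^{-2/5})$-Round Algorithm

To improve on the warm-up, we estimate the remainder by sampling. Even one walk from every state could overload a link, so the samples must be placed with care.

### 4.1 A Two-Walk Interpretation of the Remainder

A *probe* from a light state $w$ chooses $j$ uniformly in $\{0,\dots,L-1\}$ and attempts $j$ steps of the walk. It fails if the walk stops earlier or selects a hub as its next state. A probe never enters a hub, and it ends successfully at $x$ with probability $\Gamma_0(w,x)/L$.

A *trial* at $w$ consists of three operations.

**(a) Choosing a target.** Toss a fair coin. On heads, let $a$ be the endpoint of a probe. On tails, choose $a$ with probability $B(w,a)/L$, and fail with the remaining probability.

**(b) Reading a discarded entry.** Send a fresh probe carrying the name of $a$. If it ends at $x$, it brings back $R(x,a)$.

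**(c) Reporting.** Return $\xi=2L^2\,z(a)\,R(x,a)$. Return $\xi=0$ if either operation failed.

The pair $(a,x)$ is obtained with probability $(\Gamma_0+B)(w,a)\,\Gamma_0(w,x)/(2L^2)$. So, conditionally on the earlier phases,

$$
\mathbb E[\xi]=T_3(w),\qquad|\xi|\le(2L^2/k)\|z\|_\infty. \tag{7}
$$

### 4.2 Overview of the Algorithm

For a light state $w$ with $k^2p(w)\ge1$, let $N_w$ be the largest power of two that is at most $k^2p(w)$. For every other state, let $N_w=0$. For a single pair $u,v$, we take $\mathcal S=\{u,v\}$.

> **Algorithm 1: SimRank with congestion parameter $k$**
>
> 1. Compute $p$ and mark the hubs. Compute $\Gamma(h,\cdot)$ and $U(\cdot,h)$ for all hubs $h$. Set $z=0$.
> 2. For $i=L-1,\dots,0$, do the following at all states $w$ of layer $i$ in parallel.
>    - Compute $B(w,\cdot)$, $R(w,\cdot)$, $T_1(w)$ and $T_2(w)$.
>    - Let $\hat T(w)$ be the mean of $N_w$ independent trials, or $0$ if $N_w=0$.
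>    - At the end of the phase, set $z(w)=1-T_1(w)-T_2(w)-\hat T(w)$.
> 3. Each node $v$ outputs $M_z(u,v)$ for all $u\in\mathcal S$.

The *deterministic variant* sets every $N_w$ to zero. By (7), Lemma 5 applies to every execution of either variant.

The exponent $2/5$ comes from three factors. A state with $p(w)\approx1/k$ has weight about $1/k$ in (3). Its trials have size about $1/k$. Averaging about $k$ of them gains another factor $k^{-1/2}$, for a total of $k^{-5/2}$. For a single pair, errors at different states also cancel, which gives $k^{-3}$. Theorem 6 makes these estimates precise.

## 5 Detailed CONGEST Operations

A *record* consists of a constant number of identifiers and numbers. Section 5.4 shows that a record crosses a link in $\tilde O(1)$ rounds.

### 5.1 Sweeping through the Layers

**One Product in $\tilde O(1)$ Rounds.** Suppose each state $x$ holds a number $g(x)$. The vector $r=\Gamma g$ satisfies $r=g+Qr$. It can be computed from the last layer to the first, with one record per edge and layer. We call this a *backward sweep*. Forcing $r$ to be zero at hubs computes $\Gamma_0g$ instead. A *forward sweep* computes $g^\top\Gamma$ in the opposite order.

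Several sweeps can run together. States send only nonzero values, each labeled with the hub or source to which its sweep belongs. Nodes need only the known bounds $Lk$ and $q$ on the number of labels to keep a common schedule. No global broadcast is needed.

**Hub Terms in $\tilde O(k)$ Rounds.** One forward sweep computes $qp$. Each node then tells its neighbors which of its states are hubs.

For each hub $h$, a forward sweep delivers $\Gamma(h,a)$ to every state $a$. A backward sweep computes $U(\cdot,h)$, using $U(x,h)=\mathbf 1[x=h]$ at hubs and $U(x,h)=\sum_yQ(x,y)U(y,h)$ at light states.

In each phase, state $a$ forms $g_h(a)=\Gamma(h,a)z(a)$. Two backward sweeps per hub compute $\Gamma g_h$ and $\Gamma_0g_h$. State $w$ then evaluates $T_1(w)$ locally. All phases together use $O(L^2k)$ sweeps.

**Output in $\tilde O(q)$ Rounds.** For each source $u$, a forward sweep computes $\Gamma(u,\cdot)$. A backward sweep on $g(a)=\Gamma(u,a)z(a)$ then leaves $M_z(u,v)$ at each node $v$.

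### 5.2 Passing the Lists

**Lists in $\tilde O(k)$ Rounds.** In phase $i$, each state $y$ of layer $i+1$ sends its predecessors the records $(a,B(y,a),z(a))$ with $B(y,a)>0$. By Lemma 4, there are at most $Lk$ of them.

State $w$ can now evaluate (5). If $B(w,a)>0$ and $a\ne w$, then $a$ occurred in a received list, so $w$ knows $z(a)$. It can therefore compute $T_2(w)$ and pass on its own list in the next phase. The row $R(w,\cdot)$ may be long, but it stays at $w$.

### 5.3 Routing the Probes

**Trials in $\tilde O(k)$ Rounds.** A phase has two batches of probes, one for operation (a) and one for operation (b). Each probe is one record. A batch advances one layer at a time, and states remember where each probe came from. Successful probes then return along the same paths, again layer by layer, carrying $z(a)$ or $R(x,a)$.

A walk from layer $0$ to a state $x$ in layer $i$ or later passes through exactly one state of layer $i$. So, if $x$ is light, the expected number of probes in a batch of phase $i$ that visit $x$ is at most

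$$
\sum_{w\text{ in layer }i}N_w\,\Gamma(w,x)\le k^2\sum_{w\text{ in layer }i}p(w)\Gamma(w,x)=k^2p(x)\le k. \tag{8}
$$

**Lemma 6.** *With probability at least $1-1/(4n^2)$, no state is visited by more than $6k+\lambda$ probes in any batch.*

We reserve time for $6k+\lambda$ records per link, layer and direction. An execution that exceeds this allowance drops the excess and is counted as a failure.

### 5.4 Representing Numbers

All arithmetic after the definition of $Q$ is exact. Entries of $\Gamma,\Gamma_0,U,B,R$ and $qp$ are multiples of $2^{-\nu L}$. Each nonzero $N_w$ is a power of two and is at most $k$. By (6), a phase therefore adds at most $3\nu L+\log_2k$ binary digits after the point to the entries of $z$.

Since $\|z\|_\infty\le4$, all transmitted values have magnitude polynomial in $n,L,k$. For $k\le\mathrm{poly}(n/\epsilon)$, a record thus has $\mathrm{polylog}(n/\epsilon)$ bits. We have shown the following.

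**Theorem 3.** *For $16L^2\le k\le\mathrm{poly}(n/\epsilon)$, Algorithm 1 can be run in $\tilde O(k+q)$ CONGEST rounds. The implementation is faithful with probability at least $1-1/(4n^2)$, and is always faithful for the deterministic variant.*

## 6 Matching Lower Bounds

### 6.1 Encoding Inner Products in SimRank Values

Let $K$ be a multiple of $q$, and let $n\ge22K$. Alice holds a matrix $X\in\{\pm1\}^{K\times K}$ with rows $x_1,\dots,x_K$. Bob holds a matrix $Y\in\{\pm1\}^{K\times K}$ with rows $y_1,\dots,y_K$. Write $\langle X,Y\rangle=\sum_{i=1}^K\langle x_i,y_i\rangle$.

Let $J=\{\pm1,\dots,\pm K\}$, and set $x_{-i}=-x_i$ and $y_{-i}=-y_i$. Partition $J$ into classes $J_1,\dots,J_q$ of size $2K/q$, each closed under negation.

For $\theta\in\{\pm1\}$, Table 3 defines a graph $G_\theta$ by its in-neighbor sets. The sources are $u_1,\dots,u_q$.

**Table 3.** The graph $G_\theta$. Here $i\in J$, $1\le j\le K$, $\sigma\in\{\pm1\}$ and $1\le r\le q$.

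| Level | In-neighbor sets |
|---|---|
| 0 | $\mathcal I(u_r)=\{w_i:i\in J_r\}$, $\quad\mathcal I(v_i)=\{w_i\}$, $\quad\mathcal I(v_*)=\{w_i:i\in J\}$ |
| 1 | $\mathcal I(w_i)=\{a_i,b_i\}$ |
| 2 | $\mathcal I(a_i)=\{a_i'\}$, $\quad\mathcal I(b_i)=\{d_{j,\,x_{ij}}:1\le j\le K\}$ |
| 3 | $\mathcal I(a_i')=\{a_i''\}$, $\quad\mathcal I(d_{j,\sigma})=\{d_{j,\sigma}'\}$ |
| 4 | $\mathcal I(a_i'')=\{t_{i,\theta}\}$, $\quad\mathcal I(d_{j,\sigma}')=\{t_{i,\,\sigma y_{ij}}:i\in J\}$ |
| 5 | $\mathcal I(t_{i,\sigma})=\emptyset$ |

The table has $20K+q+1\le22K$ nodes. We pad to $n$ nodes by adding nodes whose only in-neighbor is $v_*$, which changes no existing SimRank value. The graph is acyclic, and every node is within undirected distance $5$ of $v_*$.

Let $\Delta(\cdot,\cdot)$ be the SimRank value in $G_{+1}$ minus the value in $G_{-1}$. Taking this difference removes the contribution of pairs of walks that both pass through $b$-nodes. The negated rows remove the inner products between different rows.

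**Lemma 7.** *For $i\in J_r$,*

$$
\Delta(u_r,v_i)=-\frac{c^5q}{8K^3}\,\langle x_i,y_i\rangle.
$$

*If $q=1$, then also $\Delta(u_1,v_*)=-\dfrac{c^5}{8K^4}\,\langle X,Y\rangle$.*

### 6.2 From Communication to Rounds

Alice simulates levels 0 to 3 and the padding, and Bob simulates levels 4 and 5. Each player knows all edges incident to their own nodes. Only $4K$ links join the two sides. Hence a $\tau$-round algorithm can be simulated on both graphs with $O(\tau K\log n)$ bits, and Alice sees the outputs needed for Lemma 7.

**Theorem 4** (Chakrabarti and Regev [19])**.** *There is a constant $\gamma\in(0,1]$ such that the following holds for all sufficiently large $D$. Alice and Bob hold vectors in $\{\pm1\}^D$ whose inner product has absolute value at least $\sqrt D$. Every public-coin protocol that finds its sign with probability at least $2/3$ uses at least $\gamma D$ bits in the worst case.*

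We apply this with $D=K^2$. The single-source case needs an extra step. It gives each of the $K$ row products within $O(\sqrt K)$, whereas Theorem 4 concerns their sum within $K$. To close the gap, Bob reveals a small random fraction of his rows, and Alice uses them to estimate her total error.

**Theorem 5.** *There are constants $\kappa=\kappa(c)>0$ and $K_0$ with the following property. Let $K\ge K_0$ be a multiple of $q$, with $q=1$ for the single-pair task, and let $n\ge22K$. Then $\Omega(K/\log n)$ rounds are necessary for*

1. *randomized $q$-source computation with $\epsilon\le\kappa qK^{-5/2}$;*
2. *randomized single-pair computation with $\epsilon\le\kappa K^{-3}$;*
3. *deterministic $q$-source or single-pair computation with $\epsilon\le\kappa qK^{-2}$.*

The additive term $q$ in Theorem 2 comes from the size of the output.

**Lemma 8.** *Let $n\ge5$ and $\epsilon<c/2$. Every task above needs at least one round, and the $q$-source task needs $\Omega(q/\log n)$ rounds. This holds for success probability $2/3$, on acyclic graphs of undirected diameter at most $4$.*

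## 7 Summary of the Bounds

**Accuracy.** The three guarantees of Algorithm 1 are as follows.

**Theorem 6.** *Let $k\ge16L^2$. The error $|M_z(u,v)-M(u,v)|$ is at most*

1. *$8qL^3k^{-2}$ for all $u\in\mathcal S$ and $v\in V$, in the deterministic variant;*
2. *$16qL^3\sqrt\lambda\,k^{-5/2}$ for all $u\in\mathcal S$ and $v\in V$ simultaneously, with probability at least $1-1/(4n^2)$;*
3. *$40L^3\sqrt\lambda\,k^{-3}$ when $\mathcal S=\{u,v\}$, with probability at least $1-1/(4n^2)$.*

**Upper Bounds.** Choose the least $k\ge16L^2$ for which the relevant bound is at most $\epsilon/2$. In the three cases, $k$ is $\tilde O((q/\epsilon)^{1/2})$, $\tilde O((q/\epsilon)^{2/5})$ and $\tilde O(\epsilon^{-1/3})$. By Lemma 2 and Theorem 3, we obtain error $\epsilon$ in $\tilde O(k+q)$ rounds. The randomized variants fail with probability at most $1/(2n^2)$.

Alternatively, declare all $nL$ states to be hubs. Then $T=T_1$, the defect is zero, and Section 5.1 gives a deterministic algorithm with $\tilde O(n)$ rounds.

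**Lower Bounds.** For the randomized $q$-source task, let $K^*=\min\{n/22,(\kappa q/\epsilon)^{2/5}\}$. If $K^*\ge\max\{q,2K_0\}$, apply Theorem 5 with the largest multiple of $q$ that is at most $K^*$. This multiple is at least $K^*/2$. Otherwise $K^*=O(q)$. In both cases, adding Lemma 8 gives a lower bound of

$$
\Omega\Big(\frac{q+K^*}{\log n}\Big)=\Omega\Big(\frac{\min\{n,\ q+(q/\epsilon)^{2/5}\}}{\log n}\Big).
$$

The other cases are the same, with $(\kappa/\epsilon)^{1/3}$ or $(\kappa q/\epsilon)^{1/2}$ in the definition of $K^*$. This proves Theorems 1 and 2.

The algorithms also apply to undirected inputs. The lower bounds use edge directions, and we do not determine the exponents for undirected inputs.

## References

[1] G. Jeh and J. Widom. SimRank: a measure of structural-context similarity. KDD 2002.

[2] S. Luo and Z. Zhu. Massively parallel single-source SimRanks in $o(\log n)$ rounds. arXiv:2304.04015, 2023.

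[3] Z. Li, Y. Fang, Q. Liu, J. Cheng, R. Cheng and J. C. S. Lui. Walking in the cloud: parallel SimRank at scale. PVLDB, 2015.

[4] J. Song et al. UniWalk: unidirectional random walk based scalable SimRank computation over large graph. IEEE TKDE, 2018.

[5] Y. Wang et al. DISK: a distributed framework for single-source SimRank with accuracy guarantee. PVLDB, 2020.

[6] D. Peleg. *Distributed Computing: A Locality-Sensitive Approach.* SIAM, 2000.

[7] A. Das Sarma, A. R. Molla, G. Pandurangan and E. Upfal. Fast distributed PageRank computation. arXiv:1208.3071.

[8] A. Das Sarma, D. Nanongkai, G. Pandurangan and P. Tetali. Distributed random walks. J. ACM, 2013. arXiv:1302.4544.

[9] D. Fogaras and B. Rácz. Scaling link-based similarity search. WWW 2005.

[10] J. Shi, T. Jin, R. Yang, X. Xiao and Y. Yang. Realtime index-free single source SimRank processing on web-scale graphs. PVLDB, 2020. arXiv:2002.08082.

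[11] T. Maehara, M. Kusumoto and K. Kawarabayashi. Efficient SimRank computation via linearization. arXiv:1411.7228.

[12] B. Tian and X. Xiao. SLING: a near-optimal index structure for SimRank. SIGMOD 2016. arXiv:1604.04185.

[13] Z. Wei et al. PRSim: sublinear time SimRank computation on large power-law graphs. SIGMOD 2019. arXiv:1905.02354.

[14] H. Wang, Z. Wei, Y. Yuan, X. Du and J.-R. Wen. Exact single-source SimRank computation on large graphs. SIGMOD 2020. arXiv:2004.03493.

[15] G. Jeh and J. Widom. Scaling personalized web search. WWW 2003.

[16] R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni and S.-H. Teng. Local computation of PageRank contributions. WAW 2007.

[17] P. Lofgren, S. Banerjee and A. Goel. Personalized PageRank estimation and search: a bidirectional approach. WSDM 2016.

[18] S. Frischknecht, S. Holzer and R. Wattenhofer. Networks cannot compute their diameter in sublinear time. SODA 2012.

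[19] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput. 41(5), 2012.

## Appendix A: Analysis of Earlier Methods

Neither method below was stated for CONGEST. We describe the adaptations used in Table 1.

### A.1 Coalescing Walks [9]

Every state independently chooses one successor according to $Q$, or chooses to stop. Two walks that follow these choices are independent until they meet, so they meet with probability $M(u,v)$.

The source marks its path in $L$ rounds. In $L$ more rounds, each state learns from its chosen successor whether its own path reaches a marked state. By Hoeffding's inequality, $O(\epsilon^{-2}\log n)$ repetitions suffice.

### A.2 Attention Nodes [10]

SimPush counts only meetings at states that the source visits often. Let $A=\{a:\Gamma(u,a)>\epsilon/(2L)\}$, so that $|A|\le2L^2/\epsilon$. Walks from $u$ and $v$ share a state outside $A$ with probability at most $\epsilon/2$.

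Splitting at the last meeting in $A$ shows that they share a state in $A$ with probability $M_z(u,v)$. Here $z$ vanishes outside $A$, and

$$
z(w)=1-\sum_{a\in A\setminus\{w\}}\Gamma(w,a)^2z(a)\qquad(w\in A).
$$

Process the layers from last to first. One backward sweep per $a\in A$ delivers $\Gamma(w,a)$ and $z(a)$ to every state that needs them. The total is $\tilde O(1/\epsilon)$ rounds.

## Appendix B: Deferred Proofs

### B.1 Proof of Lemma 2

Two $\sqrt c$-walks both survive $L$ steps with probability at most $c^L\le\epsilon/4$. So truncation changes the meeting probability by at most $\epsilon/4$.

Rounding changes the distribution of one step by at most $n2^{-\nu}$ in total variation. Couple the rounded and unrounded walks step by step. The two pairs of walks then differ with probability at most $2Ln2^{-\nu}\le\epsilon/4$. Now apply Lemma 1. ∎

### B.2 Proof of Lemma 3

If both walks visit $a$, they have a first common state $w$. From $w$ they continue as independent walks. Therefore

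$$
\Gamma(x,a)\Gamma(y,a)=\sum_wf_{xy}(w)\,\Gamma(w,a)^2.
$$

Multiplying by $z(a)$ and summing over $a$ gives $M_z(x,y)=\sum_wf_{xy}(w)(1+e(w))$. This is (2).

Now let $w$ lie in layer $i$. For $a\ne w$ we have $\Gamma(w,a)=\sum_xQ(w,x)\Gamma(x,a)$, and for $a=w$ this sum is zero. Hence

$$
1+e(w)=z(w)+\sum_{x,y}Q(w,x)Q(w,y)M_z(x,y).
$$

Suppose $|e|\le1$ on layer $i$ and all later layers. The left side then has absolute value at most $2$. By the first part, so does each $M_z(x,y)$ with $x,y$ in layer $i+1$. Rows of $Q$ sum to at most $1$, so $|z(w)|\le4$. ∎

### B.3 Proof of Lemma 4

Let $\Pi$ be the diagonal indicator matrix of the light states, and let $Q_0=\Pi Q\Pi$. The matrix $Q_0$ is nilpotent, and $\Gamma_0=(I-Q_0)^{-1}\Pi$.

Rows of $B$ and $R$ vanish at hubs, so (5) says that $B+R=\Pi+Q_0B$. Using $R=\Pi R$, we get

$$
B=(I-Q_0)^{-1}(\Pi-R)=\Gamma_0-\Gamma_0R.
$$

Entries of $R$ lie in $[0,1/k]$, and rows of $\Gamma_0$ sum to at most $L$. So entries of $\Gamma_0R$ lie in $[0,L/k]$.

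In particular $0\le B\le\Gamma_0$, so rows of $B$ sum to at most $L$. Each nonzero entry exceeds $1/k$, so a row has at most $Lk$ of them. ∎

### B.4 Proof of Lemma 5

Once $z(w)$ is assigned, its defect is $e(w)=z(w)+T(w)-1=T_3(w)-\hat T(w)$. Subsequent phases do not change it.

We use induction over the phases. Assume that $|e|\le1$ and $|z|\le4$ on all layers after $i$. In phase $i$, both $|T_3(w)|$ and $|\hat T(w)|$ are then at most $8L^2/k=\eta$. Since $k\ge16L^2$, we get $|e|\le2\eta\le1$ on layer $i$. Lemma 3 now gives $|z|\le4$ on layer $i$.

At a hub $w$, the row $\Gamma_0(w,\cdot)$ is zero. So $T_3(w)=\hat T(w)=0$. ∎

### B.5 Proof of Lemma 6

Hubs receive no probes. Fix a batch and a light state $x$. Different trials make independent choices, so the number $Z$ of probes visiting $x$ is a sum of independent indicators. By (8), $\mathbb E[Z]\le k$.

The Chernoff bound gives $\Pr[Z\ge t]\le2^{-t}$ for $t\ge6\,\mathbb E[Z]$. Thus $\Pr[Z\ge6k+\lambda]\le2^{-\lambda}$. There are $2L$ batches and $nL$ states, and $2nL^2\,2^{-\lambda}\le1/(4n^2)$. ∎

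### B.6 Proof of Lemma 7

We use Lemma 1. For $i\ne i'$, walks from $a_i$ and $a_{i'}$ never meet. Walks from $b_i$ and $b_{i'}$ use no edge that depends on $\theta$. Hence $\Delta(a_i,a_{i'})=\Delta(b_i,b_{i'})=0$.

Walks from $a_i$ and $b_{i'}$ can meet only at $t_{i,\theta}$, after three steps. Both survive these steps with probability $c^3$. The second walk chooses one of $K$ columns $j$, and later one of $2K$ row indices. It reaches $t_{i,\theta}$ exactly when that row index is $i$ and $x_{i'j}y_{ij}=\theta$. The number of such columns is $(K+\theta\langle x_{i'},y_i\rangle)/2$. Therefore

$$
s(a_i,b_{i'})=\frac{c^3\,(K+\theta\langle x_{i'},y_i\rangle)}{4K^2},\qquad
\Delta(a_i,b_{i'})=\frac{c^3\,\langle x_{i'},y_i\rangle}{2K^2}.
$$

By (1), for $i\ne i'$,

$$
\Delta(w_{i'},w_i)=\frac{c^4}{8K^2}\big(\langle x_{i'},y_i\rangle+\langle x_i,y_{i'}\rangle\big).
$$

Also $\Delta(w_i,w_i)=0$, because both SimRank values equal $1$.

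The class $J_r$ is closed under negation. So the vectors $x_{i'}$ with $i'\in J_r\setminus\{i\}$ sum to $-x_i$, and the corresponding vectors $y_{i'}$ sum to $-y_i$. Applying (1) once more gives

$$
\Delta(u_r,v_i)=\frac{cq}{2K}\cdot\frac{c^4}{8K^2}\cdot\big(-2\langle x_i,y_i\rangle\big).
$$

This is the first formula.

For $q=1$, equation (1) shows that $s(u_1,v_*)$ is the average of $s(u_1,v_i)$ over $i\in J$. Since $\langle x_{-i},y_{-i}\rangle=\langle x_i,y_i\rangle$, the second formula follows. ∎

### B.7 Proof of Theorem 5

Put $\delta=\sqrt\gamma/6\le1/6$ and $\kappa=c^5\delta/16$. Take $K_0\ge4/\gamma$ large enough for Theorem 4 to apply with $D=K^2$.

Suppose an algorithm uses $\tau$ rounds. The players simulate it on $G_{+1}$ and $G_{-1}$. If it is randomized, they repeat each simulation a constant number of times and Alice takes coordinatewise medians. All her estimates are then correct with probability at least $9/10$. The cost is $O(\tau K\log n)$ bits.

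Correct estimates determine the values $\Delta$ in Lemma 7 within $2\epsilon$. In the $q$-source task, Alice therefore obtains numbers $A_1,\dots,A_K$ with

$$
|A_i-\langle x_i,y_i\rangle|\le\frac{16K^3\epsilon}{c^5q}. \tag{9}
$$

In the single-pair task on $(u_1,v_*)$, she obtains a number $A$ with

$$
|A-\langle X,Y\rangle|\le\frac{16K^4\epsilon}{c^5}. \tag{10}
$$

*Case 1.* The bound in (9) is at most $\delta\sqrt K$. Using fresh public coins, the players draw $\ell=\lceil\gamma K/4\rceil$ independent uniform indices $i_1,\dots,i_\ell\in\{1,\dots,K\}$. Bob sends these rows of $Y$, which costs $\ell K\le\gamma K^2/2$ bits. Alice computes the control-variate estimate

$$
Z=\sum_{i=1}^KA_i+\frac K\ell\sum_{j=1}^{\ell}\big(\langle x_{i_j},y_{i_j}\rangle-A_{i_j}\big).
$$

Condition on any values $A_i$ that satisfy (9). Then $\mathbb E[Z]=\langle X,Y\rangle$, and

$$
\operatorname{Var}[Z]\le\frac{K^2}{\ell}\cdot\delta^2K\le\frac{4\delta^2K^2}{\gamma}=\frac{K^2}{9}.
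$$

By Chebyshev's inequality, $|Z-\langle X,Y\rangle|<K$ with conditional probability at least $8/9$. So whenever $|\langle X,Y\rangle|\ge K$, the sign of $Z$ is correct with probability at least $\frac9{10}\cdot\frac89>\frac23$. Alice announces this sign. Theorem 4 gives

$$
O(\tau K\log n)+\gamma K^2/2+1\ge\gamma K^2,
$$

and hence $\tau=\Omega(K/\log n)$.

*Case 2.* The bound in (10) is at most $\delta K<K$. The sign of $A$ thus solves the problem of Theorem 4 directly, and again $\tau=\Omega(K/\log n)$.

*Case 3.* Using $\sum_iA_i$ or $A$, Alice learns $\langle X,Y\rangle$ within $\delta K^2<K^2/4$.

By the Gilbert–Varshamov bound, there is a set $\mathcal C\subseteq\{\pm1\}^{K\times K}$ of size $2^{\Omega(K^2)}$ whose elements have pairwise Hamming distance at least $K^2/4$. For $X,Y\in\mathcal C$, the inner product is $K^2$ if $X=Y$, and at most $K^2/2$ otherwise. So the players decide equality on $\mathcal C$ deterministically.

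The inputs $(X,X)$ must have distinct transcripts, so this takes $\Omega(K^2)$ bits. Hence $\tau=\Omega(K/\log n)$. ∎

### B.8 Proof of Lemma 8

Let $q'=\min\{q,n-4\}=\Omega(q)$, and let $\beta\in\{0,1\}^{q'}$ be uniformly random. Take nodes $g_0,g_1$ with no in-neighbors, a node $g$ with $\mathcal I(g)=\{g_0,g_1\}$, and a node $v$ with $\mathcal I(v)=\{g_1\}$. Add sources $u_1,\dots,u_{q'}$ with $\mathcal I(u_j)=\{g_{\beta_j}\}$. Any remaining nodes have $g$ as their only in-neighbor. Any further sources are fixed arbitrarily. The graph is acyclic, and every node is within distance $2$ of $g$.

We have $s(u_j,v)=c\beta_j$. Since $\epsilon<c/2$, a correct output at $v$ determines $\beta$.

By averaging, we can fix the coins so that the algorithm succeeds on at least $\frac23\cdot2^{q'}$ strings $\beta$. The initial knowledge of $v$ does not depend on $\beta$, and $v$ has a single link. In $\tau$ rounds it can thus produce at most $2^{O(\tau\log n)}$ different outputs, and only one if $\tau=0$. Hence $\tau\ge1$ and $\tau=\Omega(q/\log n)$. With $q=1$, the same argument covers the pair $(u_1,v)$. ∎

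### B.9 Proof of Theorem 6

Part 1 was shown in Section 3. For the other parts, recall from Lemma 5 that $e$ vanishes at hubs. By (7) and Lemma 5, every trial value lies in $[-\eta,\eta]$. The quantities $p(w)$, $N_w$ and $f_{uv}(w)$ do not depend on the algorithm's coins.

*Part 2.* Let $w$ be light. If $N_w=0$, then $p(w)<k^{-2}$, so $p(w)|e(w)|\le\eta k^{-2}$.

If $N_w\ge1$, condition on the earlier phases. The trials at $w$ are then independent with mean $T_3(w)$. Hoeffding's inequality gives

$$
\Pr\Big[\,|e(w)|>\eta\sqrt{2\lambda/N_w}\,\Big]\le2\exp(-\lambda).
$$

There are $nL$ states, so with probability at least $1-1/(4n^2)$ none of these events occurs. In that case, $N_w>k^2p(w)/2$ and $p(w)\le1/k$ give

$$
p(w)|e(w)|\le\frac{2\eta\sqrt{\lambda\,p(w)}}{k}\le2\eta\sqrt\lambda\,k^{-3/2}.
$$

The last bound also covers the states with $N_w=0$. By (3), every error is at most $2qL\eta\sqrt\lambda\,k^{-3/2}=16qL^3\sqrt\lambda\,k^{-5/2}$.

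*Part 3.* Here $p(w)=(\Gamma(u,w)+\Gamma(v,w))/2$, so

$$
f_{uv}(w)\le\Gamma(u,w)\Gamma(v,w)\le p(w)^2.
$$

In (2), the light states with $N_w=0$ contribute at most $\eta k^{-2}\sum_wp(w)\le8L^3k^{-3}$ in absolute value.

The rest of (2) is a sum with one term per trial. A trial at $w$ with value $\xi$ contributes

$$
\frac{f_{uv}(w)}{N_w}\big(T_3(w)-\xi\big).
$$

List the trials phase by phase, in a fixed order within each phase. The value $T_3(w)$ is determined by the earlier phases. By (7), these terms therefore form a martingale difference sequence. Each has absolute value at most $2\eta f_{uv}(w)/N_w$, and the squares of these bounds sum to

$$
\sum_{w:N_w\ge1}\frac{4\eta^2f_{uv}(w)^2}{N_w}\le\frac{8\eta^2}{k^2}\sum_{w\text{ light}}p(w)^3\le\frac{8\eta^2L}{k^4}.
$$

By the Azuma–Hoeffding inequality, the sum exceeds $4\eta\sqrt{L\lambda}\,k^{-2}$ in absolute value with probability at most $2\exp(-\lambda)\le1/(4n^2)$. This threshold is at most $32L^3\sqrt\lambda\,k^{-3}$. Adding the two contributions gives $40L^3\sqrt\lambda\,k^{-3}$. ∎
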